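# Under-resolved THINNs violate the entropy condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamically informed neural networks (THINNs) are trained on a large deviation rate function. We ask what their minimizers converge to for the Burgers equation when the ansatz cannot resolve the viscous layer of a shock. For every smooth non-constant datum and every time horizon beyond shock formation, sufficiently under-resolved minimizers have vanishing loss and accumulate only at weak solutions that are not the entropy solution. This holds for slope-bounded networks, for band-limited models, and for $L^q$ gradient penalties with $q>2$. For slope-bounded networks at viscosity $\nu$, the sharp threshold for convergence for all data is the slope $1/(4\nu)$. In contrast, penalizing the Fisher information, which is the case $q=2$, selects the entropy solution with a rate, even when $\nu=0$.

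## 1 Introduction

THINNs, introduced by Castro and Gess [5], are physics-informed neural networks whose loss is the rate function of a particle system underlying the PDE. One of their two test problems is the viscous Burgers equation
$$\partial_t\rho+\partial_x\big(\rho(1-\rho)\big)=\nu\,\partial_{xx}\rho,\qquad \rho(0)=\rho_0,\tag{1.1}$$
on $\mathbb T=\mathbb R/\mathbb Z$. More precisely, the density is written as $\rho=-\partial_xw$ for a network $w$, and one minimizes
$$\mathcal H^s(\rho(0)|\rho_0)+\int_0^T\!\!\int_{\mathbb T}\frac{|\partial_tw-\rho(1-\rho)+\nu\partial_x\rho|^2}{\rho(1-\rho)}\,dx\,dt,\tag{1.2}$$
where $\mathcal H^s$ is the Bernoulli relative entropy.

The experiments in [5] take $\nu=10^{-5}$. A viscous shock then has slope up to $1/(4\nu)=25000$, and the a posteriori estimates of [5], whose constants are exponential in $1/\nu$, give no information. The loss (1.2) contains no entropy inequality, but its thermodynamic origin suggests that it might not need one. This leads to the question studied here: *which solution does a THINN select if it cannot resolve the viscous layer?*

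In Section 3 we introduce a resolution length $\varepsilon$ in three ways: a slope bound $|\partial_x\rho|\le1/\varepsilon$, a frequency cutoff at $1/\varepsilon$, or a penalty on $|\varepsilon\partial_x\rho|^q$. Section 4 then establishes the following as $\varepsilon,\nu\to0$.

- Suppose that $\nu/\varepsilon$ is small and, in the penalized case, that $q>2$. Once a shock has formed, **every** limit of minimizers is a non-entropic weak solution. This holds for **every** smooth non-constant datum (Theorem 4.3).
- Under the slope bound, convergence for all data holds exactly when $\lim\nu/\varepsilon\ge1/4$ (Theorem 4.4).
- For suitable data, the failure occurs for any architecture with a slope bound and a third-order approximation property at the same scale, including cubic splines (Proposition 4.5).
- For $q=2$ the penalty is the Fisher information, and minimizers converge to the entropy solution for any ratio $\nu/\varepsilon$ (Theorem 4.6).

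The negative results concern global minimizers of the exactly integrated loss. They therefore cannot be remedied by better optimization or sampling.

### 1.1 Review of the literature

**Least squares for conservation laws.** Up to its weight, (1.2) is a least-squares functional for the flux potential. For finite elements, such functionals were studied by De Sterck, Manteuffel, McCormick and Olson [8] and by Kalchev and Manteuffel [12]. In [8], limits are proved to be weak solutions, and convergence to the entropy solution is observed numerically. Neural versions appear in [17, 14]. In particular, de Oliveira [14] computes the loss of a single shock profile as a function of its width. Esteve-Yagüe, Tsai and Osher [9] show that zero residual does not identify viscosity solutions, and that minimizing the strong residual of a stationary conservation law can produce a non-solution. The methods of [7, 6] impose entropy inequalities explicitly. We know of no earlier result deciding whether under-resolved minimizers of a potential loss select the entropy solution.

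**Variational selection principles.** Bellettini, Bertini, Mariani and Novaga [2] prove that a rate function of size $o(\nu)$ forces entropic limits, and that a cost of order $\nu$ allows non-entropic ones. Poliakovsky [15] studies a related functional with a terminal entropy term. In these works the functions are unconstrained, so the exact viscous solution is available as a competitor. Blaser and Rivière [3] prove that a weak solution of minimal total entropy production is the entropy solution. Our Lemma A.4 is a quantitative, one-sided counterpart for functions that need not be solutions. The special role of cubic jump costs is familiar from line energies for the eikonal equation [1].

## 2 Derivation of the selection mechanism

This section is informal and is not used in the proofs.

**Shock perspective:** Let $\nu=0$. A jump of size $a$, spread over a width $\ell$, costs about $a^4\ell$ in (1.2). Optimizing the width gives a cost $\varepsilon a^p$, where $p=5$ for the slope bound, $p=4$ for the frequency cutoff, and $p=5-4/q$ for the penalty. This cost does not distinguish shocks from anti-shocks.

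A train of $1/a$ alternating jumps of size $a$ changes the mean flux by about $a^2$. It can therefore alter the solution by $\sigma=a^2$ at cost $\varepsilon\sigma^{(p-1)/2}$. An alteration that weakens the later shocks saves an amount of order $\varepsilon\sigma$. For small $\sigma$, this is a net gain whenever $p>3$.

**Fluctuation perspective:** At $q=2$ we have $p=3$. The penalized dynamic loss is then a convex combination of the forward and time-reversed rate functions at viscosity $(\nu^2+\varepsilon^2)^{1/2}$. The first charges anti-shocks, and the second charges dissipation in shocks. The entropy solution turns out to minimize both.

## 3 THINNs at finite resolution

### 3.1 Setting

Let $\rho_0\in C^\infty(\mathbb T;(0,1))$ be non-constant. We use the variables
$$h=w+\tfrac x2-\tfrac t4,\qquad u=h_x=\tfrac12-\rho,\qquad \Phi(u)=\tfrac14-u^2 .$$
Set $m=\int_{\mathbb T}u_0$, $L=\|u_0'\|_\infty$ and $k_0(x)=\int_0^xu_0$. Let $\mathcal A$ be the class of functions $h$ on $[0,T]\times\mathbb R$ such that $h,h_x\in C^1$, $h-mx$ is $1$-periodic, and $|h_x|<\frac12$. Thus periodicity and mass are imposed exactly. Define
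$$R[h]=h_t+h_x^2,\qquad r_\nu[h]=R[h]-\nu h_{xx},\qquad I_\nu(h)=\iint\frac{r_\nu[h]^2}{\Phi(h_x)},\qquad \mathcal F(h)=\iint\frac{h_{xx}^2}{\Phi(h_x)},$$
with integrals over $[0,T]\times\mathbb T$. The loss (1.2) is $\mathcal H(h)+I_\nu(h)$, where the initial term satisfies
$$\|u(0)-u_0\|_2^2\le\mathcal H(h)\le C\|u(0)-u_0\|_2^2 .$$
Constants may depend on $\rho_0$, $T$ and the model.

**Definition 3.1.** For $0<\varepsilon\le1$ and $\nu\ge0$ we consider three models.

- **(S)** $\mathcal L=\mathcal H+I_\nu$, on those $h\in\mathcal A$ with $|h_{xx}|\le1/\varepsilon$.
- **(B)** $\mathcal L=\mathcal H+I_\nu$, on those $h\in\mathcal A$ for which $h_x(t,\cdot)$ contains only modes $e^{2\pi ijx}$ with $2\pi|j|\le1/\varepsilon$.
- **(P$_q$)** $\mathcal L=\mathcal H+I_\nu+\iint|\varepsilon h_{xx}|^q/\Phi(h_x)$ on $\mathcal A$, where $2\le q<\infty$.

Given $\varepsilon_n,\nu_n\to0$, a *minimizing sequence* consists of admissible $h_n$ with $\mathcal L_n(h_n)\le\inf\mathcal L_n+o(\varepsilon_n)$. We normalize $h_n(0,0)=0$ and often omit the index $n$ on parameters.

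By Bernstein's inequality, the class in (B) is contained in that of (S). The infima in (S) and (P$_q$) are unchanged if $h-mx$ is required to be a tanh network in $(t,\cos2\pi x,\sin2\pi x)$, since these networks are dense in $C^2$ [11].

We recall some classical facts. The entropy solution is $\bar u=k_x$, and the solution of (1.1) is $u^\nu=k^\nu_x$, where
$$k(t,x)=\min_y\Big[k_0(y)+\frac{(x-y)^2}{4t}\Big],\qquad e^{-k^\nu/\nu}=e^{\nu t\partial_{xx}}e^{-k_0/\nu}.\tag{3.1}$$
The function $k$ is smooth before the shock time $t_*=1/(2\max\rho_0')$. Both $\bar u$ and $u^\nu$ take values in the range of $u_0$ and have spatial variation at most $L$. Moreover $u^\nu_x\le L$, and hence $k^\nu\le k+\nu Lt$. By [13],
$$\sup_{t\le T}\|u^\nu(t)-\bar u(t)\|_1\le C\sqrt\nu.\tag{3.2}$$

The mixing entropy $\mathcal E(u)=\int[\rho\log\rho+(1-\rho)\log(1-\rho)]$ lies in $[-\log2,0]$ and satisfies $\frac d{dt}\mathcal E=-\int R\,u_x/\Phi$. Consequently, for every real $\nu$,
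$$I_\nu=I_0+2\nu\big[\mathcal E(u(T))-\mathcal E(u(0))\big]+\nu^2\mathcal F.\tag{3.3}$$

Let $\chi$ be the probability density on $[-\frac12,\frac12]$ proportional to $(\sin\pi Ny/\sin\pi y)^6$, where $N=\lceil1/(6\pi\varepsilon)\rceil$. It is even, band-limited as in (B), and satisfies $\int y^4\chi\le C\varepsilon^4$.

**Lemma 3.2.** *In each model, $\inf\mathcal L\le C\varepsilon$ for $0\le\nu\le\varepsilon$.*

*Proof.* Take the spatial convolution $h=k*\chi$. Then $h_x$ stays in the range of $u_0$, and $\mathcal H(h)\le C\varepsilon^2$. The function $-R[h]$ is the variance of $\bar u(t,x-\cdot)$ under $\chi$. Both $|R[h]|$ and $|\varepsilon h_{xx}|$ are at most $1$, and by the variation bound both have integral at most $C\varepsilon$. ∎

### 3.2 Switching between trajectories

The next lemma constructs the train of small jumps from Section 2.

**Lemma 3.3.** *Let $a,\tau\in(0,1]$, $b=a^2\tau/20$ and $0<\delta\le b/2$. On $[s,s+\tau]\times\mathbb R$, let $g$ and $A$ have the properties defining $\mathcal A$. Assume that $g$ is smooth and*
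$$R[g]=0,\qquad |g_{xx}|\le K\le\frac1{4\tau},\qquad |A-g|\le b .$$
*Put $Q=a^2+|A_x-g_x|^2$. Then there are a function $W$, with the regularity and periodicity of $A$, and a set $\Sigma$ such that, with an absolute constant $C$:*

1. *$W=g$ near $t=s$, and $W=A-3b$ near $t=s+\tau$;*
2. *$W_x$ lies in the convex hull of $A_x$ and $g_x\pm2a$;*
3. *$|R[W]|\le|R[A]|+CQ\mathbf 1_\Sigma$ and $|W_{xx}|\le\max(K,|A_{xx}|)+C\delta^{-1}Q\mathbf 1_\Sigma$;*
4. *$\iint_\Sigma Q^2\le C\delta b^{-1}\int_s^{s+\tau}\!\int Q^2$.*

*Proof.* Take $s=0$. If $V=Y+\psi(X-Y)$ and $\theta=\psi'(X-Y)$, then
$$\begin{aligned}V_x&=\theta X_x+(1-\theta)Y_x,\\ R[V]&=\theta R[X]+(1-\theta)R[Y]-\theta(1-\theta)(X_x-Y_x)^2,\\ V_{xx}&=\theta X_{xx}+(1-\theta)Y_{xx}+\psi''(X-Y)\,(X_x-Y_x)^2.\end{aligned}\tag{3.4}$$
The Galilean transforms $g^\pm(t,x)=g(t,x\mp2at)\pm ax-a^2t$ satisfy
$$R[g^\pm]=0,\qquad|g^\pm_x-g_x|\le2a,\qquad \tfrac12(g^++g^-)-g\le-a^2t+2Ka^2t^2\le-\tfrac12a^2t .$$
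Their difference $P=g^+-g^-$ increases by $2a$ over one period.

Let $d=a/\lceil a/(2b)\rceil$, so that $b\le d\le2b$. Let $\varphi$ and $\psi$ be the mollifications of $\operatorname{dist}(z,2d\mathbb Z)$ and $z_+$ by a standard even kernel supported in $[-\delta,\delta]$. For $\lambda\in[b,2b]$ and $\mu\in[0,d]$, set
$$Z=\tfrac12\big(g^++g^-+\varphi(P+\mu)\big)+\lambda,\qquad W=Z-\psi(Z-g)+\psi(A-3b-Z).$$
Since $2a\in2d\mathbb Z$, the function $W-mx$ is periodic. We have $Z\ge g+b$ at $t=0$ and $Z\le g-7b$ at $t=\tau$. This gives (1).

Since $A-3b\le g-2b$, the two corrections in $W$ have disjoint supports. Thus (3.4) applies to $Z$, and locally to $W$, with $\theta\in[0,1]$. This gives (2) and (3) with
$$\Sigma=\{\operatorname{dist}(P+\mu,d\mathbb Z)\le2\delta\}\cup\{|Z-g|\le2\delta\}\cup\{|A-3b-Z|\le2\delta\}.\tag{3.5}$$
Finally we average, as in De Giorgi's slicing argument. For uniformly distributed $(\lambda,\mu)$, each point belongs to $\Sigma$ with probability at most $12\delta/b$. Some choice therefore satisfies (4). ∎

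## 4 Analysis of the minimizers

### 4.1 Compactness and the cost of a shock

Our lower bounds use the difference quotient
$$\mathcal G_{s,\tau}h(y)=\frac1\tau\Big(\max_x\Big[h(s+\tau,x)-\frac{(x-y)^2}{4\tau}\Big]-h(s,y)\Big).$$
It is continuous under uniform convergence of $h$. Lemma A.1 shows that, for $h\in\mathcal A$ and convex $\Theta\ge0$,
$$\int_{\mathbb T}\Theta(\mathcal G_{s,\tau}h)\,dy\le\int_s^{s+\tau}\!\!\int_{\mathbb T}\Theta(R[h])\Big(\frac1\tau+2|h_{xx}|\Big).\tag{4.1}$$

**Proposition 4.1.** *In any of the models, let $\nu_n\le\varepsilon_n\to0$, $h_n(0,0)=0$ and $\mathcal L_n(h_n)\le C_0\varepsilon_n$. Along a subsequence, $h_n\to h$ uniformly and $u_n\to h_x$ in every $L^p$, $p<\infty$. The limit $h_x$ is a weak solution of the inviscid equation with datum $u_0$.*

*If $h_x=\bar u$, then $h=k$. If in addition $T>t_*$, then along this subsequence $\liminf I_0(h_n)/\varepsilon_n\ge c_0$, where $c_0>0$ depends only on $\rho_0,T,C_0$ and the model.*

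*Proof.* By (3.3),
$$I_0(h_n)+\nu^2\mathcal F(h_n)\le C\varepsilon.\tag{4.2}$$
In particular $R_n=R[h_n]\to0$ in $L^2$. Averaging over an interval of length $\ell\le1$ gives
$$|h_n(t,x)-h_n(t',x)|\le\ell+\tfrac14|t-t'|+(T/\ell)^{1/2}\|R_n\|_2 .$$
Hence a subsequence converges uniformly to a Lipschitz function $h$ with $h(0)=k_0$.

Put $\alpha=2$ in (S) and (B), and $\alpha=2-2/q$ in (P$_q$). The slope bound, or Hölder's inequality, gives
$$M_n:=\iint|R_n|^\alpha|\partial_xu_n|\le C\big(I_0(h_n)/\varepsilon\big)^{\alpha/2}\le C.\tag{4.3}$$
We integrate (4.1) over $s$, with $\Theta=|\cdot|^\alpha$, and let $n\to\infty$. This yields
$$\int_0^{T-\tau}\!\!\int|\mathcal G_{s,\tau}h|^\alpha\,dy\,ds\le C\tau .$$
At points of differentiability, $\mathcal G_{s,\tau}h\to h_t+\max_v(vh_x-v^2/4)=h_t+h_x^2$ as $\tau\to0$. By Fatou's lemma, $h_t+h_x^2=0$ almost everywhere. Thus $h_x$ is a weak solution, and it determines $h$. Furthermore $u_n\rightharpoonup h_x$ and $u_n^2=R_n-\partial_th_n\rightharpoonup h_x^2$, so the convergence is strong.

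Finally let $h=k$ and $T>t_*$. The function $k_0+T\mathcal G_{0,T}k+y^2/(4T)$ is a maximum of affine functions, whereas $k_0+y^2/(4T)$ is not convex. Hence $\mathcal G_{0,T}k\not\equiv0$. By (4.1), $2\liminf M_n\ge\int|\mathcal G_{0,T}k|^\alpha>0$, and (4.3) concludes the proof. ∎

**Lemma 4.2.** *Suppose that $\bar u(s,\cdot)$ has a jump of size $2U$, and let $0\le\beta<U^2$. There is $c>0$ such that the following holds for all small $\tau>0$ and $T=s+\tau$. If $h_n$ is admissible in (S), $h_n\to k$ uniformly, $\varepsilon_n\to0$ and $\limsup\nu_n/\varepsilon_n\le\beta$, then*
$$\liminf I_{\nu_n}(h_n)/\varepsilon_n\ge c\tau .$$

*Proof.* Let $x_*$ be the position of the jump, and let $G=k(s,\cdot)+\tau\mathcal G_{s,\tau}k$. Then $G\le k(s,\cdot)$, and $G+y^2/(4\tau)$ is convex. With $z=2U\tau$, it follows that
$$G(x_*)\le\tfrac12\big[k(s,x_*+z)+k(s,x_*-z)\big]+\frac{z^2}{4\tau}=k(s,x_*)-U^2\tau+o(\tau).$$
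Fix $\beta<\beta'<\beta''<U^2$. Both $G$ and $k(s,\cdot)$ are $\frac12$-Lipschitz. Therefore $|\mathcal G_{s,\tau}k|\ge\beta''$ on an interval of length $c\tau$.

Take $\Theta(z)=(|z|-\beta')_+^2$. For large $n$ we have $|\nu\partial_{xx}h_n|\le\beta'$, and so $\Theta(R_n)\le r_\nu[h_n]^2$. Now (4.1) gives $c\tau\le\liminf(\tau^{-1}+2\varepsilon^{-1})I_\nu(h_n)$. ∎

### 4.2 Failure for every initial datum

**Theorem 4.3.** *Consider (S), (B), or (P$_q$) with $q>2$. For every non-constant $\rho_0\in C^\infty(\mathbb T;(0,1))$ and every $T>t_*$, there is $\beta_0>0$ with the following property. If $0\le\nu_n\le\beta_0\varepsilon_n$ and $\varepsilon_n\to0$, then every minimizing sequence has vanishing loss and $(u_n)$ is precompact in $L^1$. Each limit point is a weak solution with datum $u_0$, and none is the entropy solution.*

In view of (3.2), the $L^1$ distance from $u_n$ to the exact solution of (1.1) stays bounded away from zero.

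*Proof.* We take $\beta_0\le1$. By Lemma 3.2 and Proposition 4.1, only the last assertion remains. Suppose that $u_n\to\bar u$ along a subsequence. Then $h_n\to k$ uniformly, and $I_0(h_n)\ge\frac34c_0\varepsilon$ for large $n$. We construct a competitor whose loss is smaller by a fixed multiple of $\varepsilon$.

For a time interval $J$, let
$$\mathcal K(h;J)=\int_J\!\int_{\mathbb T}\big(R[h]^2+\nu^2h_{xx}^2+|\varepsilon h_{xx}|^p\big).$$
Here $p=q$ in (P$_q$) and $p=4$ in (B). In (S), all terms and conditions involving $p$ are omitted. By (4.2), together with Lemma A.2 in case (B),
$$\mathcal K(h_n;[0,T])\le C\varepsilon.\tag{4.4}$$

*Step 1: weakening the shocks.* For small $\sigma>0$ and $\gamma=1-\sigma$, set
$$\mathcal Th(t,x)=\gamma h(\gamma t,x-2\sigma mt)+\sigma mx-\sigma^2m^2t .$$
At corresponding points,
$$(\mathcal Th)_x=\gamma h_x+\sigma m,\qquad(\mathcal Th)_{xx}=\gamma h_{xx},\qquad R[\mathcal Th]=\gamma^2R[h].$$
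By concavity, $\Phi((\mathcal Th)_x)\ge\gamma\Phi(h_x)+\sigma\Phi(m)$. Thus $\mathcal T$ preserves admissibility and (4.4), and it multiplies the penalty by at most $\gamma^{q-2}\le1$. By (3.3),
$$I_\nu(\mathcal Th)\le\iint\frac{(\gamma R[h]-\nu h_{xx})^2}{\Phi(h_x)}\le I_\nu(h)-\sigma\big(I_0(h)-2\nu\big).$$
If $\beta_0\le c_0/8$, we obtain
$$I_\nu(\mathcal Th_n)\le I_\nu(h_n)-\tfrac12c_0\sigma\varepsilon.\tag{4.5}$$
However, $\mathcal Th_n$ has the wrong initial datum. We repair this with two switches.

*Step 2: from $k$ to $\mathcal Tk$.* Fix $\tau_0\le1$ such that $2\tau_0<t_*$ and $K:=\sup_{t\le2\tau_0}|k_{xx}|\le1/(4\tau_0)$. On $[0,2\tau_0]$, the function $\mathcal Tk$ is a smooth solution with the same bound on its second derivative, and
$$|\mathcal Tk-k|+|(\mathcal Tk-k)_x|\le C_1\sigma .$$
Apply Lemma 3.3 on $[0,\tau_0]$ with $g=k$, $A=\mathcal Tk$, $b=C_1\sigma$ and $\delta=\eta\varepsilon$, where $\eta\in(0,1]$ is chosen below. For small $\sigma$,
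$$Q\le C\sigma,\qquad\iint_\Sigma Q^2\le C\eta\sigma\varepsilon,\qquad\Phi(W_x)\ge\frac1C,\qquad\varepsilon|W_{xx}|\le K\varepsilon+\frac{C\sigma}\eta .$$
Consequently,
$$\mathcal K(W;[0,\tau_0])\le C\Big(1+\frac{\nu^2}{\eta^2\varepsilon^2}+\frac{\sigma^{p-2}}{\eta^p}\Big)\eta\sigma\varepsilon+C\varepsilon^2,\tag{4.6}$$
with $C$ independent of $\eta$ and $\sigma$. We require $\beta_0\le\eta$. We also take $\sigma$ so small that $C\sigma/\eta\le\frac12$ and $\sigma^{p-2}\le\eta^p$. This is where $q>2$ is used. The bracket in (4.6) is then at most $3$, and the slope bound holds for large $n$.

*Step 3: from $\mathcal Tk$ to $\mathcal Th_n$.* Divide $[\tau_0,2\tau_0]$ into $M$ equal intervals. Along a subsequence, one fixed interval $J$ satisfies $\mathcal K(\mathcal Th_n;J)\le C\varepsilon/M$.

On the first half of $J$, apply Lemma 3.3 with $g=\mathcal Tk$, $A=\mathcal Th_n$, a small amplitude $a'$, and $\delta=C_2\varepsilon/\sigma$. Its hypotheses hold for large $n$, by uniform convergence. Continue $W$ by $\mathcal Th_n-3b$ up to time $T$.

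Here $Q\le2$ and $\Phi(W_x)\ge c\sigma$. In (S) we have $\varepsilon|A_{xx}|\le1-\sigma$, so $\varepsilon|W_{xx}|\le1$ if $C_2$ is a large absolute constant. Since $u_n\to\bar u$ in $L^4$, property (4) gives $\iint_\Sigma Q^2\le C\delta(a'^2+o(1))$. Hence
$$\mathcal K(W;J)\le C_\sigma\varepsilon\big(M^{-1}+a'^2+o(1)\big).\tag{4.7}$$

Let $W_n$ be the concatenation of the first switch, $\mathcal Tk$, the second switch and $\mathcal Th_n$, with additive constants matched. Then $W_n(0)=k_0$, and the piece $\mathcal Tk$ costs $O(\varepsilon^2)$. In (S) and (P$_q$), the function $W_n$ is admissible, and (4.5)–(4.7) give
$$\mathcal L(W_n)\le\mathcal L(h_n)+\varepsilon\Big[-\tfrac12c_0\sigma+C_3\eta\sigma+C_\sigma(M^{-1}+a'^2)+o(1)\Big],\tag{4.8}$$
where $C_3$ is independent of $\eta$ and $\sigma$.

*Step 4: restoring the band limit.* In (B), let $\zeta(t)\in[0,1]$ be smooth, equal to $0$ up to the midpoint of $J$, and equal to $1$ after $J$. Set
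$$\widetilde W_n=\zeta W_n+(1-\zeta)\,W_n*\chi .$$
This function is band-limited, because $W_n$ is band-limited wherever $\zeta>0$. If $Y$ has law $\zeta\delta_0+(1-\zeta)\chi$, then
$$r_\nu[\widetilde W_n]=\mathbb E\,r_\nu[W_n](x-Y)-\operatorname{Var}\partial_xW_n(x-Y)+\zeta'(W_n-W_n*\chi).$$
The last term is $O(\varepsilon)$. The square of the variance has spatial integral at most
$$\mathbb E\int|\partial_xW_n(x-Y)-\partial_xW_n(x)|^4dx\le C\int|\varepsilon\partial_{xx}W_n|^4dx .$$
Thus $\int_{J'}\!\int r_\nu[\widetilde W_n]^2\le C\mathcal K(W_n;J')+O(\varepsilon^2)$ on every time interval $J'$. Averaging preserves the lower bounds on $\Phi$, we have $\mathcal H(\widetilde W_n)\le C\varepsilon^2$, and nothing changes after $J$. Therefore (4.8) holds for $\widetilde W_n$, with larger $C_3$ and $C_\sigma$.

*Step 5: choice of parameters.* Take $\eta=\min(1,c_0/(8C_3))$ and $\beta_0=\min(\eta,c_0/8)$. Next fix $\sigma$ as in Step 2. Then take $M$ large and $a'$ small. For large $n$, the bracket in (4.8) is at most $-c_0\sigma/4$. This contradicts the minimizing property. ∎

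### 4.3 The resolution threshold

**Theorem 4.4.** *Consider (S), and let $\varepsilon_n,\nu_n\to0$.*

*(a) If $\liminf\nu_n/\varepsilon_n\ge\frac14$, then for all $\rho_0$ and $T$, every minimizing sequence satisfies $u_n\to\bar u$ in $C([0,T];L^1)$.*

*(b) For every $\beta\in[0,\frac14)$ there are $\rho_0$ and $T$ such that, if $\nu_n/\varepsilon_n\to\beta$, the conclusion of Theorem 4.3 holds.*

*Proof.* (a) The function $k^\nu_t$ solves a linear parabolic equation without zeroth-order term. By the maximum principle,
$$\nu u^\nu_x=k^\nu_t+(u^\nu)^2\ge-\|u_0\|_\infty^2-\nu L .$$
Since $\|u_0\|_\infty^2<\frac14$ and $u^\nu_x\le L$, the exact solution is admissible for large $n$. Hence $\mathcal L(h_n)=o(\varepsilon)=o(\nu)$. Lemma A.3 and (3.2) give the claim.

(b) The case $\beta=0$ follows from Theorem 4.3. For $\beta>0$, we use two resolved shocks that merge into an unresolved one. Choose $U$ with $\sqrt\beta<U<\min(\frac12,2\sqrt\beta)$, and put $\ell=\frac1{10}$ and $s=\ell/U$.

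Let $k_0$ be smooth, even, periodic, and concave on $[-\frac14,\frac14]$, with $-U\le k_0'\le0$ on $[0,\frac12]$ and
$$k_0=0\ \text{ on }[0,\tfrac34\ell],\qquad k_0(y)=U(\ell-y)\ \text{ on }[\tfrac54\ell,\tfrac14].$$
Then $k_0(y)+y^2/(4s)\ge0$, with equality exactly at $0$ and $\pm2\ell$. Indeed, $k_0\ge-\frac U2(y-\frac34\ell)$ on $[\frac34\ell,\frac54\ell]$, and $k_0\ge U(\ell-y)$ beyond this interval. We record three consequences for (3.1).

- At $x=0$ and $t<s$, the only minimizer is $y=0$.
- The function $\bar u(s,\cdot)$ jumps by $2U$ at $0$, and $k(t,0)\ge-U^2(t-s)$ for $t\ge s$.
- For $0<x\le\frac12$, all minimizers lie in $[0,\frac12]$, so their slopes $k_0'(y)$ lie in $[-U,0]$. This follows by reflection at $0$ and $\frac12$, and because $\frac12$ minimizes $k_0$.

Let $a\in(0,U)$ be small and $T=(1+a^2)s$. We delay the merger by a single anti-shock. Define
$$V(t,x)=\nu\log\Big(2\cosh\frac{ax}\nu\Big)-a^2\Big(t-\frac s2\Big),\qquad e^{-W/\nu}=e^{-k^\nu/\nu}+\sum_{j\in\mathbb Z}e^{-V(t,x-j)/\nu}.$$
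Then $|W_x|\le U$. Since $r_\nu[h]=-\nu e^{h/\nu}(\partial_t-\nu\partial_{xx})e^{-h/\nu}$, the residual $r_\nu[W]$ is a convex combination of $0$ and of translates of
$$r_\nu[V]=-2a^2\operatorname{sech}^2(ax/\nu).$$
Hence $I_\nu(W)\le Ca^3\nu$, with $C$ independent of $a$.

For $t\le s/4$ we have $k^\nu\le0$ and $V\ge a|x|+a^2s/4$. There, $W-k^\nu$ and its first two spatial derivatives are exponentially small. In particular $\mathcal H(W)=o(\nu)$.

It remains to check the slope bound. For $t\le t_0=\min(s/4,1/(4L))$, the maximum principle gives $|k^\nu_{xx}|\le2L$, which suffices. For $t\ge t_0$, formula (3.1) represents $e^{-W/\nu}$ as a positive mixture of functions $e^{-\phi/\nu}$. Here $\phi$ is either $k_0(y)+(x-y)^2/(4t)$ or $V(t,x-j)$. With respect to the normalized mixture,
$$\nu W_{xx}=\nu\,\mathbb E\phi_{xx}-\operatorname{Var}\phi_x,\qquad0\le\nu\,\mathbb E\phi_{xx}\le a^2+\frac\nu{2t_0}.$$

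Let $(t_\nu,x_\nu)\to(t,x)$, where by symmetry $0\le x\le\frac12$. By Laplace's method, the law of $\phi_x$ concentrates on the union of $[-a,a]$ and the slopes of the minimizers at $(t,x)$. The complement of any neighbourhood of this set contributes exponentially little to the mass and to the second moment. If $x=0$ and $t\ge s$, only $[-a,a]$ contributes, because
$$\lim V(t_\nu,x_\nu)\le-a^2s/2<-U^2a^2s\le k(t,0).$$
In every case the law concentrates on an interval of length $U+a$. Therefore, for small $a$,
$$\limsup_{\nu\to0}\ \sup\nu|W_{xx}|\le\tfrac14(U+a)^2<\beta .$$

So $W$ is admissible for large $n$, and $\limsup\inf\mathcal L_n/\varepsilon_n\le Ca^3$. By Lemma 4.2, convergence to $\bar u$ would require $\liminf\mathcal L_n(h_n)/\varepsilon_n\ge ca^2$. For small $a$ these bounds are incompatible. Proposition 4.1 completes the proof. ∎

### 4.4 General architectures

Let $\mathcal X_\varepsilon$ be any classes of functions with the regularity and periodicity required in $\mathcal A$. We make two assumptions. First, every $h\in\mathcal X_\varepsilon\cap\mathcal A$ satisfies $|h_{xx}|\le1/\varepsilon$. Second, each smooth $W\in\mathcal A$ has an approximant $W_\varepsilon\in\mathcal X_\varepsilon$ such that, at each space-time point $z$,
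$$|\nabla(W-W_\varepsilon)|+\varepsilon|(W-W_\varepsilon)_{xx}|\le C_*\varepsilon^2\sup_{|z'-z|\le C_*\varepsilon}|\nabla^3W(z')|.\tag{4.9}$$
Here $\nabla=(\partial_t,\partial_x)$. Tensor-product $C^2$ splines of any fixed degree at least three satisfy both assumptions, on uniform meshes of size a suitable multiple of $\varepsilon$ [16].

**Proposition 4.5.** *Assume that $\rho_0'$ equals its maximum on an interval, and that $T-t_*>0$ is sufficiently small. If $\nu_n/\varepsilon_n\to0$, the conclusion of Theorem 4.3 holds for minimizing sequences of $\mathcal H+I_\nu$ over $\mathcal X_\varepsilon\cap\mathcal A$.*

*Proof.* Put $\sigma=(T-t_*)/t_*$. Then $(1-\sigma)T<t_*$, so $\mathcal Tk$ is smooth on $[0,T]$. Let $W$ be the switch from Step 2 of Theorem 4.3 with $\eta=\sigma^{1/4}$, continued by $\mathcal Tk-3b$. It has $a^2\asymp\sigma$, $\delta=\eta\varepsilon$ and $|\Sigma|\le C\delta/a^2$. Moreover, $I_\nu(W)\le C\eta\sigma\varepsilon+o(\varepsilon)$.

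The three functions $P$, $Z-g$ and $A-Z$ in (3.5) have space-time gradients of size at most $Ca$. Let $\Sigma'$ be defined as in (3.5), with $\delta$ in place of $2\delta$. For small $\varepsilon$, the chain rule gives $|\nabla^3W|\le Ca^3/\delta^2$ on $\Sigma'$, and $|\nabla^3W|\le C_\sigma$ elsewhere. Since $a/\eta$ is small, $\Sigma$ contains the $C_*\varepsilon$-neighbourhood of $\Sigma'$.

The error in (4.9) is therefore at most $Ca^3/\eta^2\le C\sigma$ on $\Sigma$. Elsewhere, including at $t=0$, it is $O(\varepsilon^2)$. Hence $W_\varepsilon\in\mathcal A$, and its loss is at most
$$C(\eta\sigma+\sigma^2\eta^{-3})\varepsilon+o(\varepsilon)\le C\sigma^{5/4}\varepsilon+o(\varepsilon).$$
On the other hand, an interval of characteristics focuses at time $t_*$, so $\bar u(t_*,\cdot)$ has a jump. By Lemma 4.2, sequences converging to $\bar u$ cost at least $c\sigma\varepsilon$. For small $\sigma$ they are not minimizing, and Proposition 4.1 concludes the proof. ∎

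### 4.5 Fisher information

We now turn to $q=2$. For $\nu=0$, the dynamic part of this loss is invariant under space-time reversal, which exchanges shocks and anti-shocks. Together with the initial condition, it nevertheless selects the entropy solution.

**Theorem 4.6.** *Consider (P$_2$) with $\nu\ge0$ and $\kappa=(\nu^2+\varepsilon^2)^{1/2}\le1$. If $h\in\mathcal A$ satisfies $\mathcal L(h)\le\inf\mathcal L+\omega\kappa$, then*
$$\sup_{t\le T}\|u(t)-\bar u(t)\|_1\le C(\kappa^{1/4}+\omega^{1/2}),$$
*where $C$ depends only on $\rho_0$ and $T$.*

*Proof.* Normalize $h(0,0)=0$ and let $\vartheta=\nu/\kappa$. Expanding the squares gives
$$\mathcal L=\mathcal H+\tfrac{1+\vartheta}2I_\kappa+\tfrac{1-\vartheta}2I_{-\kappa}.$$
Set $X=(\mathcal H(h)+I_\kappa(h))/\kappa$ and $\mathcal D=\mathcal E(u_0)-\mathcal E(\bar u(T))$. We test with $k^\kappa$, for which $\mathcal H=I_\kappa=0$. By (3.2) and (3.3),
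$$\inf\mathcal L\le2(1-\vartheta)\kappa\,(\mathcal D+C\sqrt\kappa).\tag{4.10}$$

Next, $\|h(0)-k_0\|_\infty\le\sqrt{\kappa X}$. Let $\tilde h$ be the moving average of $h$ over spatial intervals of length $\sqrt\kappa$. By Jensen's inequality,
$$r_\kappa[\tilde h]\le\kappa^{-1/4}\|r_\kappa[h](t)\|_2 .$$
We compare $\tilde h$ with $k^\kappa\le k+\kappa Lt$ by the maximum principle. This yields $h<k+\delta$ and $h(0)\ge k_0-\delta$, where
$$\delta=C\big(\sqrt\kappa+\kappa^{1/4}\sqrt X\big).$$
Lemma A.4 now gives
$$I_{-\kappa}(h)\ge4\kappa\iint\frac{R[h]_-\,(h_{xx})_-}{\Phi(h_x)}\ge4\kappa(\mathcal D-C\delta).$$
When this is combined with (4.10), the terms containing $\mathcal D$ cancel. We obtain $X\le C(\omega+\sqrt\kappa+\kappa^{1/4}\sqrt X)$, and so $X\le C(\omega+\sqrt\kappa)$. Lemma A.3 and (3.2) complete the proof. ∎

## 5 Conclusions

The thermodynamic origin of the THINN loss does not by itself enforce the entropy condition. When shocks are under-resolved, a minimizer can lower its loss by creating anti-shocks that weaken or delay them. We proved that two remedies work: allowing slopes up to $1/(4\nu)$, or controlling resolution through the Fisher information. Among the penalties (P$_q$) with $q\ge2$, only the Fisher information is consistent in the under-resolved regime.

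The results concern near-minimizers of the exactly integrated loss with exact periodicity. They do not describe a particular training run, and they do not quantify the limiting error. Penalties with $q<2$, low-order finite elements, and the optimal rate in Theorem 4.6 are not treated.

## A Appendix

This appendix proves the four auxiliary estimates used in Section 4.

### A.1 An envelope inequality

**Lemma A.1.** *Inequality (4.1) holds for $h\in\mathcal A$ and convex $\Theta:\mathbb R\to[0,\infty)$.*

*Proof.* Let $G(t,y)=\max_x[h(t,x)-(x-y)^2/(4(t-s))]$. Every maximizer satisfies $y=x-2(t-s)h_x(t,x)$. The function $G$ is Lipschitz, with $G(s+,\cdot)=h(s,\cdot)$. At a point of differentiability, and for any maximizer $x$,
$$G_t(t,y)=h_t(t,x)+\frac{(x-y)^2}{4(t-s)^2}=R[h](t,x).$$
By the area formula for the map $x\mapsto y$,
$$\int\Theta(G_t)\,dy\le\int\Theta(R[h])\,\big|1-2(t-s)h_{xx}\big|\,dx .$$
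Since $\mathcal G_{s,\tau}h$ is the time average of $G_t$, Jensen's inequality gives (4.1). ∎

### A.2 Band-limited functions

The next proof uses a quartic version of the Kármán–Howarth–Monin identity employed in [10].

**Lemma A.2.** *If $h$ is admissible in (B), then $\iint|\varepsilon u_x|^4\le C(\varepsilon+\|R[h]\|_2^2)$.*

*Proof.* Write $\Delta_\ell f=f(\cdot+\ell)-f$ and $v=\Delta_\ell u$. From $u_t+(u^2)_x=R_x$, integration by parts gives
$$\partial_t\int v^3dx+\partial_\ell\int v^4dx=-6\int v\,v_x\,\Delta_\ell R\,dx .$$
Let $Y=\varepsilon\|u_x\|_4$, with norms taken over space-time. We integrate over $t\in(0,T)$ and $\ell\in(0,\varepsilon)$, using $|v|\le1$, $\|v\|_4\le\ell\|u_x\|_4$ and $\|v_x\|_4\le2\|u_x\|_4$. This yields
$$\|\Delta_\varepsilon u\|_4^4\le2\varepsilon+12Y^2\|R\|_2 .$$
By Taylor's formula and Bernstein's inequality, $\|\Delta_\varepsilon u-\varepsilon u_x\|_4\le\frac12\varepsilon^2\|u_{xx}\|_4\le\frac12Y$. Hence $Y\le2\|\Delta_\varepsilon u\|_4$, and Young's inequality concludes the proof. ∎

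### A.3 Stability in $L^1$

The following estimate is in the spirit of [13, 4].

**Lemma A.3.** *For $h\in\mathcal A$ and $\kappa>0$,*
$$\sup_{t\le T}\|u(t)-u^\kappa(t)\|_1\le C\big(\mathcal H(h)+I_\kappa(h)/\kappa\big)^{1/2}.$$

*Proof.* The difference $z=u-u^\kappa$ solves $z_t+(2u^\kappa z+z^2)_x=(\kappa z_x+r)_x$, where $r=r_\kappa[h]$. For $e(z)=\sqrt{z^2+\lambda^2}$ we have $|ze'-e|\le\lambda$ and $0\le e''\le1/\lambda$. Therefore
$$\frac d{dt}\int e(z)=-2\int u^\kappa_x(ze'-e)-\int e''z_x(\kappa z_x+r)\le2\lambda L+\frac1{4\kappa\lambda}\int r^2 .$$
Integrate in time and optimize over $\lambda>0$. ∎

### A.4 Least dissipation

**Lemma A.4.** *Let $h\in\mathcal A$ satisfy $h<k+\delta$ on $[0,T]\times\mathbb R$ and $h(0)\ge k_0-\delta$. Then*
$$\iint\frac{R[h]_-\,(h_{xx})_-}{\Phi(h_x)}\ge\mathcal E(u_0)-\mathcal E(\bar u(T))-\delta\int_{\mathbb T}\frac{|u_0'|}{\Phi(u_0)} .$$

*Proof.* Fix a regular value $\xi\in(\min u_0,\max u_0)$ of $u_0$, attained $2N$ times per period. Set
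$$K(t,x)=k(t,x+2\xi t)-\xi x-\xi^2t,\qquad H(t,x)=h(t,x+2\xi t)-\xi x-\xi^2t-\delta .$$
Write $K_0=K(0,\cdot)$. By (3.1), $H<K\le K_0$. All these functions increase by $c=m-\xi$ over one period.

Consider configurations $x_1\le\dots\le x_n\le x_{n+1}=x_1+1$ with $1\le n\le N$, extended periodically. Put $m_j=\min_{[x_j,x_{j+1}]}K_0$, and define the Lipschitz function
$$\Psi(t)=\max\Big\{c_+,\ \max_{n,(x_j)}\sum_{j=1}^n\big[H(t,x_{j+1})-m_j\big]\Big\}.$$
Choosing the local maxima of $K_0$ as the points $x_j$ gives
$$\Psi(0)\ge\int(u_0-\xi)_+-2N\delta .$$
At time $T$, the $j$-th summand is at most $K(T,x_{j+1})-\min_{[x_j,x_{j+1}]}K(T,\cdot)$. This is bounded by the positive variation of $K(T,\cdot)$ on that interval. Hence
$$\Psi(T)\le\int(\bar u(T)-\xi)_+ .$$

Let $t$ be a point of differentiability of $\Psi$. If $\Psi(t)=c_+$, then $\Psi'(t)=0$. Otherwise, take an optimal configuration. We claim that
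$$H(t,x_j)\ge\max(m_{j-1},m_j).$$
For $n\ge2$ this holds because deleting $x_j$ changes the sum by $\max(m_{j-1},m_j)-H(t,x_j)$. For $n=1$ it follows from $H(t,x_1)-m_0=H(t,x_1)+c-m_1>c_+$.

Thus $K_0(x_j)>\max(m_{j-1},m_j)$. In particular, the points are distinct, and moving one of them slightly leaves all the minima $m_i$ unchanged. Each $x_j$ is therefore a local maximum of $H(t,\cdot)$. At the corresponding point $x_j+2\xi t$ we have $u=\xi$ and $u_x\le0$, and $R[h]$ equals $H_t(t,x_j)$. Since $\Psi'(t)=\sum_jH_t(t,x_j)$, we conclude that
$$\int_0^T\sum_{x\in\mathbb T:\ u=\xi,\ u_x\le0}R[h]_-\,dt\ \ge\int(u_0-\xi)_+-\int(\bar u(T)-\xi)_+-2N\delta .$$

Integrate this against $d\xi/\Phi(\xi)$ over the range of $u_0$. By the area formula, the left side is at most the integral in the statement, and $\int2N\,d\xi/\Phi=\int|u_0'|/\Phi(u_0)$. The remaining terms give $\mathcal E(u_0)-\mathcal E(\bar u(T))$, because the entropy density has second derivative $1/\Phi$ and mass is conserved. ∎
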